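\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp rates for the EM algorithm in large approximate dynamic matrix factor models with factors of arbitrary persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the EM and Kalman smoother estimator of a $p_1\times p_2$ approximate dynamic matrix factor model observed over $T$ periods. For stationary factors, Barigozzi and Trapin (2025) give the rate $\min(\sqrt{Tp_1},\sqrt{Tp_2},p_1p_2)$ for the row loadings. We prove the rate $\min(\sqrt{Tp_2},Tp_1,p_1p_2)$ and show that the estimator attains each of the three terms. The bound is self-normalized and places no upper limit on the persistence of the factors. It gives superconsistent loadings under stochastic or deterministic trends and, for nonsingular innovations, a stronger form of a conjecture on the smoothed factors under cointegration. We then add one correction step that removes the two second-order terms. With stationary factors independent of the errors, and a Kronecker contemporaneous error covariance, the corrected estimator is asymptotically equivalent to the regression that knows the factors and the column loadings. This holds under serially correlated errors and, for Gaussian errors, under all subexponential relative growth of $p_1$, $p_2$ and $T$. Without the Kronecker structure, its rate matches a minimax lower bound.
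\end{abstract}

\section{Introduction}

Many economic and financial data sets consist of one table per date, such as indicators by country or volatility measures by asset. Matrix factor models are a standard way to summarize them \citep{wang,yu,chenfan}. In applications the two sides of the table often have very different lengths, and the series often trend. This paper is about the effect of these two features on likelihood-based estimation.

The approximate dynamic matrix factor model (DMFM) for a $p_1\times p_2$ process $\{Y_t\}$ is
\begin{align}
Y_t&=RF_tC'+E_t,\label{eq:fm}\\
F_t&=AF_{t-1}B'+U_t.\label{eq:mar}
\end{align}
The factors $F_t$ are $k_1\times k_2$, and the loadings $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$. The idiosyncratic component $E_t$ may be correlated across rows, columns and time. \citet{bt}, henceforth BT, estimate the model by an Expectation Maximization (EM) algorithm combined with the Kalman smoother. Their main result, Proposition 1, states that for stationary factors and a nearly orthogonal matrix $J_1$,
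\begin{equation}\label{eq:bt}
\min\big(\sqrt{Tp_1},\sqrt{Tp_2},p_1p_2\big)\,p_1^{-1/2}\|\wh R-RJ_1\|=O_p(1),
\end{equation}
with the same rate for each row and for $\wh C$. Each row of $R$ enters $Tp_2$ observations, so the natural target is $\sqrt{Tp_2}$. The bound \eqref{eq:bt} misses it whenever $p_2/p_1\to\infty$.

In this paper, we improve \eqref{eq:bt} in three ways. First, for the same estimator we replace $\sqrt{Tp_1}$ by $Tp_1$, and we show that the resulting rate is exact. When $T=p_2=p_1^2$, for example, the rate rises from $T^{3/4}$ to $T$.

Second, we drop stationarity of the factors. Equation \eqref{eq:mar} becomes a working model, used by the algorithm but not assumed of the data. With $S_1=T^{-1}\sum_tF_tF_t'$ and $\lambda_1$ its smallest eigenvalue, we prove
\[
p_1^{-1/2}\big\|(\wh RJ_1^{-1}-R)S_1^{1/2}\big\|=O_p\Big(\frac1{\sqrt{Tp_2}}+\frac1{Tp_1}+\frac1{p_1p_2\sqrt{\lambda_1}}\Big),
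\]
whatever the norm and the condition number of $S_1$. Each direction of the loading space is thus estimated at a speed set by its own factors, and the user does not have to know which directions trend.

Third, we remove the last two terms by one further step, which has no tuning parameter. For stationary factors independent of the errors, the error becomes $(Tp_2)^{-1/2}+\varrho/(p_1p_2)$, where $\varrho$ measures the departure of the covariance of $E_t$ from Kronecker form. No estimator can improve on this order. In the Kronecker case the rate is $\sqrt{Tp_2}$.

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:est} recalls the algorithm. Section \ref{sec:asy} contains the assumptions and the rates. Section \ref{sec:ns} treats trending factors and Section \ref{sec:cor} introduces the correction. Appendix \ref{app:not} fixes notation and Appendix \ref{app:pf} gives the proofs.

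\section{Related literature}\label{sec:lit}

For stationary factors and serially correlated errors, the benchmark is the projected estimator (PE) of \citet[Corollary 3.1]{yu}, with rate $\min(\sqrt{Tp_2},Tp_1,p_1p_2)$. \citet[Theorem 2.1]{he} obtain the same rate for generalized principal components with a known Kronecker covariance. Both papers require $Tp_2=o(\min(T^2p_1^2,p_1^2p_2^2))$ for asymptotic normality. The term $1/(p_1p_2)$ is still present in the recent bounds of \citet{cencho} and \citet[Theorem 2]{chjx}. Autocovariance methods avoid it by assuming white noise errors and autocorrelated factors \citep{wang,han}. In the stationary case, our Proposition \ref{prop:load} brings the EM estimator up to the PE rate, and Proposition \ref{prop:cor} goes beyond that rate.

For trending data, the closest work is \citet{cggt}. They consider a block-diagonal factor matrix with one $I(1)$ and one $I(0)$ block. Their three-step procedure separates the blocks and estimates the trend loadings with leading error $1/(T\sqrt{p_2})$. BT (Section 6) state $I(1)$ rates for the EM loadings without proof, and conjecture a rate for the factors. We need no block structure and no particular order of integration. We do need the entries of $F_t$ to be linearly independent, so our setting does not contain the exactly block-diagonal one.

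Several ideas are borrowed. Approximating the Kalman smoother by weighted least squares is standard for vector data \citep{doz,baili,bl}. The splitting of a Gram matrix in Lemma \ref{lem:init} follows \citet{caizhang} and \citet{zhouchen}. One of our corrections is a trace version of the variance ratio of limited information maximum likelihood \citep{ar,bekker}. The other extends to Toeplitz matrices the deletion of a diagonal, familiar from jackknife instrumental variables \citep{aik} and from work on heteroskedastic principal components \citep{zcw}. Lower bounds of order $(Tp_2)^{-1/2}$ are known from tensor estimation \citep{zhangxia}, and we include that part of Proposition \ref{prop:low} only for completeness.

\section{Estimation of the Dynamic Matrix Factor Model}\label{sec:est}

The algorithm in this section is that of BT. Write $k=k_1k_2$ and $f_t=\vect(F_t)$, and let $r_i'$ and $c_j'$ be the rows of $R$ and $C$.

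\paragraph{Kalman smoother.} At iteration $n$ we have loadings $\wh R^{(n)},\wh C^{(n)}$, diagonal matrices $\wh H^{(n)},\wh K^{(n)}$, $k\times k$ matrices $\wh\Phi^{(n)},\wh\Omega^{(n)}$, and a vector $m^{(n)}$. The working model is
\[
\vect(Y_t)=(\wh C^{(n)}\otimes\wh R^{(n)})f_t+e_t,\qquad f_t=\wh\Phi^{(n)}f_{t-1}+u_t,
\]
with independent $e_t\sim\mathcal N(0,\wh K^{(n)}\otimes\wh H^{(n)})$, $u_t\sim\mathcal N(0,\wh\Omega^{(n)})$ and $f_0\sim\mathcal N(m^{(n)},I)$. Let $\E^{(n)}$ be expectation given $Y_1,\dots,Y_T$ in this model. The smoother returns $\wh F_t^{(n)}=\E^{(n)}[F_t]$ and the conditional covariance $\Pi_t^{(n)}$ of $f_t$.

\paragraph{M-step.} The loadings are updated in turn:
\begin{align*}
\wh R^{(n+1)}&=\Big(\sum_tY_t\wh K^{(n)-1}\wh C^{(n)}\wh F_t^{(n)\prime}\Big)\Big(\sum_t\E^{(n)}\big[F_t\wh C^{(n)\prime}\wh K^{(n)-1}\wh C^{(n)}F_t'\big]\Big)^{-1},\\
\wh C^{(n+1)}&=\Big(\sum_tY_t'\wh H^{(n)-1}\wh R^{(n+1)}\wh F_t^{(n)}\Big)\Big(\sum_t\E^{(n)}\big[F_t'\wh R^{(n+1)\prime}\wh H^{(n)-1}\wh R^{(n+1)}F_t\big]\Big)^{-1}.
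\end{align*}
With $\wh v_{ij}=T^{-1}\sum_t\E^{(n)}[(y_{tij}-\wh r_i^{(n+1)\prime}F_t\wh c_j^{(n+1)})^2]$, the variances are
\begin{equation}\label{eq:var}
\wh H^{(n+1)}_{ii}=\frac1{p_2}\sum_j\frac{\wh v_{ij}}{\wh K^{(n)}_{jj}},\qquad
\wh K^{(n+1)}_{jj}=\frac1{p_1}\sum_i\frac{\wh v_{ij}}{\wh H^{(n+1)}_{ii}}.
\end{equation}
Finally, $m^{(n+1)}=\E^{(n)}[f_0]$, the matrix $\wh\Phi^{(n+1)}$ minimizes $\sum_{t\ge2}\E^{(n)}\|f_t-\Phi f_{t-1}\|^2$, and
\begin{equation}\label{eq:om}
\wh\Omega^{(n+1)}=T^{-1}\sum_{t\ge2}\E^{(n)}\big[(f_t-\wh\Phi^{(n+1)}f_{t-1})(f_t-\wh\Phi^{(n+1)}f_{t-1})'\big].
\end{equation}

\paragraph{Initialization.} The starting value is the PE. Let $\bar L_1$ and $\bar L_2$ hold the $k_1$ and $k_2$ leading orthonormal eigenvectors of $\sum_tY_tY_t'$ and $\sum_tY_t'Y_t$. Then $\wh R^{(0)}/\sqrt{p_1}$ and $\wh C^{(0)}/\sqrt{p_2}$ hold those of $\sum_tY_t\bar L_2\bar L_2'Y_t'$ and $\sum_tY_t'\bar L_1\bar L_1'Y_t$. Put $\wt F_t=\wh R^{(0)\prime}Y_t\wh C^{(0)}/(p_1p_2)$ and $m^{(0)}=0$. The other starting values come from the M-step with $n=-1$, treating $\wt F_t$ as observed and setting $\wh K^{(-1)}=I$.

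\paragraph{Final estimators.} The algorithm stops at a possibly data-dependent $n^*$, below a fixed $n_{\max}$. We write $\wh R,\wh C,\wh H,\wh K,\wh F_t$ for the quantities with index $n^*+1$.

\section{Asymptotic results}\label{sec:asy}

Throughout, $c$ is a finite constant that does not depend on $T,p_1,p_2$. Let $x_t=(f_t',f_{t-1}')'$ and
\[
S_1=\frac1T\sum_{t=1}^TF_tF_t',\quad S_2=\frac1T\sum_{t=1}^TF_t'F_t,\quad S_f=\frac1T\sum_{t=1}^Tf_tf_t',\quad S_x=\frac1T\sum_{t=2}^Tx_tx_t'.
\]
Let $\lambda_i$ be the smallest eigenvalue of $S_i$.

\begin{assumption}\textsc{(Common component).}\label{a:com}
\begin{itemize}
\item[(i)] $k_1,k_2$ are fixed and known, $\|R\|_{\max},\|C\|_{\max}\le c$, $R'R/p_1\to I$ and $C'C/p_2\to I$.
\item[(ii)] $\|f_1\|=O_p(1)$ and $\|S_x^{-1}\|=O_p(1)$.
\end{itemize}
\end{assumption}

Part (ii) bounds the variation of the factors from below only. It implies that $S_f^{-1}$, $S_1^{-1}$ and $S_2^{-1}$ are $O_p(1)$. It holds in the \emph{stationary case}, by which we mean a stable model \eqref{eq:mar} whose innovations are independent, with mean zero, a fixed nonsingular covariance and bounded fourth moments.

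\begin{assumption}\textsc{(Idiosyncratic component).}\label{a:idio}
\begin{itemize}
\item[(i)] $\{E_t\}$ has mean zero and is covariance stationary. The matrices defined by $\E[E_tE_t']=H\tr(K)$, $\E[E_t'E_t]=K\tr(H)$ and $\tr(H)=p_1$ have diagonal entries in $[1/c,c]$.
\item[(ii)] For every index $a=(t,i,j)$, $\sum_b|\E[e_ae_b]|\le c$ and $\sum_{b,a',b'}|\mathrm{cum}(e_a,e_b,e_{a'},e_{b'})|\le c$.
\end{itemize}
\end{assumption}

This is not literally BT's assumption. Summability is imposed at every index, as in \citet{yu}, rather than on average. Fourth-order dependence is expressed through cumulants, and mixing is not needed.

\begin{assumption}\textsc{(Components dependence).}\label{a:dep}
There is an invertible, possibly random, $k\times k$ matrix $V_T$ with $\|S_f^{-1/2}V_T\|=O_p(1)$ such that the matrices $\zeta_q=T^{-1/2}\sum_t[V_T^{-1}f_t]_qE_t$, $q\le k$, satisfy
\[
\E[(v'\zeta_qw)^2]\le c,\qquad \Var([\zeta_q\zeta_q']_{il})\le cp_2,\qquad \Var([\zeta_q'\zeta_q]_{jh})\le cp_1
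\]
for all indices and all deterministic unit vectors $v,w$. These moments are either all unconditional or all conditional on the factors.
\end{assumption}

With $V_T=I$ this is a condition of the same kind as BT's Assumption 3. If $\{F_t\}$ is independent of $\{E_t\}$, it holds for any factors satisfying Assumption \ref{a:com}. To see this, take $V_T=S_f^{1/2}$, condition on the factors and apply \eqref{eq:quad} below.

\begin{assumption}\textsc{(Uniformity).}\label{a:unif}
\begin{itemize}
\item[(i)] The averages $(Tp_2)^{-1}\sum_{t,j}e_{tij}^2$ and $(Tp_1)^{-1}\sum_{t,i}e_{tij}^2$, and their reciprocals, are $O_p(1)$ uniformly in $i$ and $j$.
\item[(ii)] For deterministic unit vectors $v,w$ and $q\le k$, $\|\zeta_qw\|_{\max}=o_p(\sqrt{Tp_2})$ and $\|\zeta_q'v\|_{\max}=o_p(\sqrt{Tp_1})$.
\end{itemize}
\end{assumption}

The algorithm divides by every estimated variance, so some uniformity is needed. BT do not list such an assumption, but use uniform convergence of these variances (their Lemmas 7 and 9). By Chebyshev's inequality and a union bound, Assumption \ref{a:unif} follows from Assumptions \ref{a:idio}--\ref{a:dep} when $p_1=o(Tp_2)$ and $p_2=o(Tp_1)$. For Gaussian errors independent of the factors, Gaussian tail bounds show that $\log p_1=o(Tp_2)$ and $\log p_2=o(Tp_1)$ suffice.

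Define $J_1^{-1}=(\wh R'\wh H^{-1}\wh R)^{-1}\wh R'\wh H^{-1}R$ and $J_2^{-1}=(\wh C'\wh K^{-1}\wh C)^{-1}\wh C'\wh K^{-1}C$. For a random rate $b$, $X=O_p(b)$ means $X/b=O_p(1)$.

\begin{proposition}\label{prop:load}
Under Assumptions \ref{a:com}--\ref{a:unif}, as $\min(p_1,p_2)\to\infty$, with $T$ bounded or not, $J_1J_1'\to_pI$ and
\begin{equation}\label{eq:main}
p_1^{-1/2}\big\|(\wh RJ_1^{-1}-R)S_1^{1/2}\big\|=O_p\Big(\frac1{\sqrt{Tp_2}}+\frac1{Tp_1}+\frac1{p_1p_2\sqrt{\lambda_1}}\Big).
\end{equation}
For any given $i$,
\begin{equation}\label{eq:row}
\big\|(\wh r_i'J_1^{-1}-r_i')S_1^{1/2}\big\|=O_p\Big(\frac1{\sqrt{Tp_2}}+\frac1{T\sqrt{p_1}}+\frac1{p_1p_2\sqrt{\lambda_1}}\Big).
\end{equation}
The same statements hold for $\wh C$, with the subscripts $1$ and $2$ exchanged.
\end{proposition}

Since $\lambda_1^{-1}=O_p(1)$, it follows that
\[
\min\big(\sqrt{Tp_2},Tp_1,p_1p_2\big)\,p_1^{-1/2}\|\wh R-RJ_1\|=O_p(1).
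\]
Estimating $C$ and the variances therefore affects $\wh R$ only at second order. For a single row, $\sqrt{Tp_1}$ in \eqref{eq:bt} improves to $T\sqrt{p_1}$. We do not claim that this row-wise term is sharp.

To treat the factors at a single date, we ask that no date dominate the sample.

\begin{assumption}\textsc{(Leverage).}\label{a:lev}
There is an invertible $2k\times2k$ matrix $\bar V_T$ with $\|S_x^{-1/2}\bar V_T\|=O_p(1)$ and $\max_{2\le t\le T}\E\|\bar V_T^{-1}x_t\|\le c$.
\end{assumption}

\begin{proposition}\label{prop:fac}
Let $\gamma^{-1}=\min(\sqrt Tp_1,\sqrt Tp_2,\sqrt{p_1p_2})$. Under the conditions of Proposition \ref{prop:load},
\[
T^{-1}\sum_t\|\wh F_t-J_1^{-1}F_tJ_2^{-1\prime}\|^2=O_p(\gamma^2).
\]
If Assumption \ref{a:lev} also holds, then $\|\wh F_t-J_1^{-1}F_tJ_2^{-1\prime}\|=O_p(\gamma)$ for any given $t$.
\end{proposition}

In the stationary case Assumption \ref{a:lev} holds with $\bar V_T=I$. There BT's Proposition 2 gives the slower rate $\min(\sqrt{Tp_1},\sqrt{Tp_2},\sqrt{p_1p_2})$.

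The first term of \eqref{eq:main} is unavoidable by Proposition \ref{prop:low}. The next result shows that the other two are real biases of the EM estimator. Let $\mathcal D(R,\wh R)$ be the spectral norm of the difference between the orthogonal projections on the two column spaces.

\begin{proposition}\label{prop:sharp}
Let $k_1=k_2=1$, let $p_1$ be a multiple of $4$, let all entries of $R$ and $C$ equal one, and let $f_t$ be i.i.d.\ $\mathcal N(0,1)$. Let the columns of $E_1,\dots,E_T$ be i.i.d.\ and independent of the factors, with entries uniform on $\{-1,1\}$. In each column the first $p_1/2$ entries form pairs with correlation $1/2$, and the pairs and the remaining entries are independent. As $\min(p_1,p_2,T)\to\infty$:
\begin{itemize}
\item[(i)] if $T/(p_1^2p_2)\to\infty$, then $p_1p_2\,\mathcal D(R,\wh R)\to_p1/4$;
\item[(ii)] if $p_2/(Tp_1^2)\to\infty$ and $\log p_2=o(Tp_1)$, then $Tp_1\,\mathcal D(R,\wh R)\to_p1/4$.
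\end{itemize}
\end{proposition}

\section{The case of non-stationary data}\label{sec:ns}

For any vector $a$, Proposition \ref{prop:load} bounds $p_1^{-1/2}\|(\wh RJ_1^{-1}-R)a\|$ by $(a'S_1^{-1}a)^{1/2}$ times the rate in \eqref{eq:main}. We give two applications. In both, the algorithm is run on the levels of the data, and Assumptions \ref{a:com}(i) and \ref{a:idio}--\ref{a:unif} are maintained.

First, let $\Delta f_t=\alpha\beta'f_{t-1}+u_t$ be an $I(1)$ system, with $\E\|f_0\|^2\le c$ and centered i.i.d.\ innovations of nonsingular covariance. Then $x_t$ is an invertible linear function of $(u_t,\beta'f_{t-1},\alpha_\perp'f_{t-1})$. After the last block is divided by $\sqrt T$, this vector has bounded second moments. Its sample second moment matrix converges in distribution to an almost surely positive definite limit \citep[Chapter 10]{joh}. Assumptions \ref{a:com}(ii) and \ref{a:lev} therefore hold.

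Proposition \ref{prop:fac} now gives the rate $\min(\sqrt Tp_1,\sqrt Tp_2,\sqrt{p_1p_2})$ for $\wh F_t$. For nonsingular innovations, this proves and improves the rate $\min(\sqrt{Tp_1},\sqrt{Tp_2},T^{3/2},\sqrt{p_1p_2})$ conjectured by BT.

As for the loadings, suppose no nonzero combination of the rows of $F_t$ is stationary. Then $T/\lambda_1=O_p(1)$, so
\[
\min\big(T\sqrt{p_2},T^{3/2}p_1\big)\,p_1^{-1/2}\|\wh R-RJ_1\|=O_p(1).
\]
This improves the rate $\min(T\sqrt{p_2},T^2,T\sqrt{p_1})$ stated by BT. If only the first $r$ rows have this property and the others are stationary, the same rate holds for the first $r$ columns of $\wh RJ_1^{-1}-R$. The other columns have the stationary rate.

Second, let $f_t=d_t+v_t$, where $v_t$ is as in the stationary case and $d_t$ is \emph{any} process independent of it with $\|d_1\|=O_p(1)$. Let $\mathsf V$ have rows $(v_t',v_{t-1}')$, and let $P$ project on the columns of the corresponding matrix for $d_t$. Then $S_x\succeq T^{-1}\mathsf V'(I-P)\mathsf V$. Since $P$ has rank at most $2k$ and $v_t$ has bounded spectral density, $\E\|P\mathsf V\|_F^2\le c$. So Assumption \ref{a:com}(ii) holds as $T\to\infty$. Proposition \ref{prop:load} thus covers polynomial trends, breaks, long memory and explosive components, in any combination.

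\section{The case of unbalanced dimensions}\label{sec:cor}

By Proposition \ref{prop:sharp}, the EM estimator misses the rate $\sqrt{Tp_2}$ when $T$ or $p_2$ is very large. We correct it by setting
\begin{equation}\label{eq:cor}
\wt R=p_1\wt M\wh R\,(\wh R'\wt M\wh R)^{-1},
\end{equation}
where $\wt M$ is a quadratic function of the data in which the contribution of the errors has been centered. The estimator $\wt C$ is defined in the same way from the transposed data.

\paragraph{Case I: $p_2\le T\sqrt{p_1}$.} Let $\wh B=\wh K^{-1}\wh C(\wh C'\wh K^{-1}\wh C)^{-1}\wh C'\wh K^{-1}$ and
\[
\wh\kappa=\min_P\frac{\tr(P\sum_tY_t\wh BY_t')}{p_2^{-1}\tr(P\sum_tY_tY_t')},\qquad
\wt M=\frac1{Tp_1p_2}\sum_tY_t\Big(\wh B-\frac{\wh\kappa}{p_2}I\Big)Y_t'.
\]
The minimum is over orthogonal projections of rank $p_1-k_1$. Equivalently, $\wh\kappa$ is the scalar at which the $p_1-k_1$ smallest eigenvalues of $\wt M$ sum to zero. Under a Kronecker covariance, $\E[E_tBE_t']=\tr(BK)H$ for every deterministic $B$, so one scalar can cancel the whole unknown matrix $H$.

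\paragraph{Case II: $p_2>T\sqrt{p_1}$.} Let $\wh P_F$ and $P_F$ be the $T\times T$ orthogonal projections on the $k$ estimated and the $k$ true factor series. Let $\mathcal T$ replace every entry of a matrix by the average of its diagonal, so that $\mathcal T$ is the orthogonal projection on Toeplitz matrices. Put
\[
\wh{\mathsf A}=\wh P_F-\mathcal T(\wh P_F),\qquad \wt M=\frac1{Tp_1p_2}\sum_{t,s}\wh{\mathsf A}_{ts}Y_tY_s'.
\]
Every diagonal of $\wh{\mathsf A}$ sums to zero. The idiosyncratic autocovariances therefore cancel at all lags, and no bandwidth is needed.

\medskip
Let $\Sigma$ be the covariance of $\vect(E_t)$, and let $\varrho$ be the largest absolute row sum of $\Sigma-K\otimes H$. Assumption \ref{a:idio} gives $\varrho\le c$, and the Kronecker case is $\varrho=0$. For a positive diagonal matrix $K_*$, the infeasible regression on the true factors and column loadings is
\[
R^\circ=\Big(\sum_tY_tK_*^{-1}CF_t'\Big)\Big(\sum_tF_tC'K_*^{-1}CF_t'\Big)^{-1}.
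\]

\begin{proposition}\label{prop:cor}
Let Assumptions \ref{a:com}--\ref{a:unif} hold and $\min(p_1,p_2,T)\to\infty$. In Case II, assume also that $\{F_t\}$ is independent of $\{E_t\}$ and that $\|\mathcal T(P_F)\|_F=o_p(1)$; the last condition holds in the stationary case. Then there are a matrix $\wt J$ with $\wt J\wt J'\to_pI$ and a deterministic diagonal $K_*$ with entries in $[1/c,c]$ such that
\begin{align*}
p_1^{-1/2}\big\|(\wt R\wt J^{-1}-R^\circ)S_1^{1/2}\big\|&=o_p\Big(\frac1{\sqrt{Tp_2}}\Big)+O_p\Big(\frac{\varrho}{p_1p_2\sqrt{\lambda_1}}\Big),\\
p_1^{-1/2}\big\|(R^\circ-R)S_1^{1/2}\big\|&=O_p\Big(\frac1{\sqrt{Tp_2}}\Big).
\end{align*}
Both bounds also hold for any given row, without the factor $p_1^{-1/2}$. In Case II, $K_*=I$. In Case I with $\varrho=0$, $K_*$ is proportional to the diagonal of $K$.
\end{proposition}

When $\varrho=0$, the rate is $\sqrt{Tp_2}$ for the whole matrix and for each row. Any limit distribution of a row of $\sqrt{Tp_2}(R^\circ-R)S_1^{1/2}$ then carries over to $\wt R\wt J^{-1}$, without the condition $Tp_2=o(\min(T^2p_1^2,p_1^2p_2^2))$. Only the contemporaneous covariance has to be of Kronecker form. The design of Proposition \ref{prop:sharp} has $\varrho=0$, so there $\wt R$ converges strictly faster than $\wh R$.

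The term in $\varrho$ cannot be removed. Let $\mathcal P(\varrho_0)$ be the following set of models with $k_1=k_2=1$. The entries of $C$ equal one, and those of $R$ are within $p_2^{-1/2}$ of one. The factors are i.i.d.\ $\mathcal N(0,1)$. The vectors $\vect(E_t)$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of the factors. The absolute row sums of $\Sigma-I$ are at most $1/2$, and $\varrho\le\varrho_0$.

\begin{proposition}\label{prop:low}
For all $T,p_2\ge1$, $p_1\ge64$, $\varrho_0\in[0,1]$ and every estimator $\check R$,
\[
\sup_{\mathcal P(\varrho_0)}\Pr\Big\{\mathcal D(R,\check R)\ge\frac1{256}\Big(\frac1{\sqrt{Tp_2}}+\frac{\varrho_0}{p_1p_2}\Big)\Big\}\ge\frac12 .
\]
\end{proposition}

If all dimensions diverge with $\log p_1=o(Tp_2)$ and $\log p_2=o(Tp_1)$, Proposition \ref{prop:cor} applies along every sequence of models in $\mathcal P(\varrho_0)$. Hence $\wt R$ attains the minimax rate without knowledge of $\varrho_0$.

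\section{Conclusions}

The EM estimator of the row loadings of a DMFM has the exact rate $\min(\sqrt{Tp_2},Tp_1,p_1p_2)$ for stationary factors, and it gains automatically from trends. One correction step gives the minimax rate. Three questions are not settled here. The number of iterations is bounded, as in BT. Missing data and singular factor processes are not treated. In Case II, the condition on $\mathcal T(P_F)$ is not expected to hold for trending factors, for which Proposition \ref{prop:load} remains our best result.

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1949)]{ar} Anderson, T.W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
\bibitem[Angrist et al.(1999)]{aik} Angrist, J.D., Imbens, G.W. and Krueger, A.B. (1999). Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics} 14, 57--67.
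\bibitem[Bai and Li(2016)]{baili} Bai, J. and Li, K. (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. \emph{Rev. Econ. Statist.} 98, 298--309.
\bibitem[Barigozzi and Luciani(2019)]{bl} Barigozzi, M. and Luciani, M. (2019). Quasi maximum likelihood estimation and inference of large approximate dynamic factor models via the EM algorithm. arXiv:1910.03821.
\bibitem[Barigozzi and Trapin(2025)]{bt} Barigozzi, M. and Trapin, L. (2025). Estimation of large approximate dynamic matrix factor models based on the EM algorithm and Kalman filtering. arXiv:2502.04112, revised version.
\bibitem[Bekker(1994)]{bekker} Bekker, P.A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.
\bibitem[Cai and Zhang(2018)]{caizhang} Cai, T.T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 60--89.
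\bibitem[Cen and Cho(2026)]{cencho} Cen, Z. and Cho, H. (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.
\bibitem[Chen et al.(2026)]{chjx} Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.
\bibitem[Chen and Fan(2023)]{chenfan} Chen, E.Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118, 1038--1055.
\bibitem[Chen et al.(2025)]{cggt} Chen, R., Giannerini, S., Goracci, G. and Trapani, L. (2025). Inference in matrix-valued time series with common stochastic trends and multifactor error structure. arXiv:2501.01925.
\bibitem[Doz et al.(2012)]{doz} Doz, C., Giannone, D. and Reichlin, L. (2012). A quasi-maximum likelihood approach for large, approximate dynamic factor models. \emph{Rev. Econ. Statist.} 94, 1014--1024.
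\bibitem[Han et al.(2020)]{han} Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2020). Tensor factor model estimation by iterative projection. arXiv:2006.02611.
\bibitem[He et al.(2024)]{he} He, Y., Hou, Y., Liu, H. and Wang, Y. (2024). Generalized principal component analysis for large-dimensional matrix factor model. arXiv:2411.06423.
\bibitem[Johansen(1995)]{joh} Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et al.(2019)]{wang} Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\bibitem[Yu et al.(2022)]{yu} Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229, 201--217.
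\bibitem[Zhang et al.(2022)]{zcw} Zhang, A.R., Cai, T.T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 53--80.
\bibitem[Zhang and Xia(2018)]{zhangxia} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 7311--7338.
\bibitem[Zhou and Chen(2025)]{zhouchen} Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Ann. Statist.} 53.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Notation and results on matrix operations}\label{app:not}

\begin{itemize}
\item $X\lesssim Y$ means $X=O_p(Y)$. Statements involving inverses hold with probability tending to one. The letters $A$ and $B$ now denote generic matrices. Every result has a \emph{transposed form}, obtained by exchanging rows and columns.

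\item $N=p_1p_2$, $\alpha_1=(Tp_2)^{-1/2}$, $\alpha_2=(Tp_1)^{-1/2}$ and $\eps=\alpha_1+\alpha_2+N^{-1/2}$. Thus $\eps\to0$, $\gamma\le\eps$, and $\eps/\sqrt T\le2\alpha_1+1/(T\sqrt{p_1})$.

\item $L_1=R/\sqrt{p_1}$ and $L_2=C/\sqrt{p_2}$, and likewise for estimators. With $X_t=Y_t/\sqrt N$ and $Z_t=E_t/\sqrt N$, the model reads $X_t=L_1F_tL_2'+Z_t$. We write $\av{A_t}=T^{-1}\sum_{t=1}^TA_t$.

\item $\|\cdot\|$ is the spectral norm. For a matrix with $p$ rows, $\|A\|_{(i)}$ is $\sqrt p$ times the Euclidean norm of row $i$, and $\|A\|_{(\infty)}=\max_i\|A\|_{(i)}$. A bound in $\|\cdot\|_\circ$ holds both in the Frobenius norm $\|\cdot\|_F$ and in $\|\cdot\|_{(i)}$ for any given $i$. Note that $\|A\|_\circ\le\|A\|_{(\infty)}$.

\item For sequences, $\tn A=\av{\|A_t\|_F^2}^{1/2}$, $\tn A_{(i)}=\av{\|A_t\|_{(i)}^2}^{1/2}$ and $\tn A_{(\infty)}=\max_i\tn A_{(i)}$. For each of the three types of norm, $\|AB\|_\bullet\le\|A\|_\bullet\|B\|$ and $\|\av{A_tB_t}\|_\bullet\le\tn A_\bullet\tn B$. Also $\tn{BF}=\|BS_1^{1/2}\|_F$ and $\tn{FB'}=\|BS_2^{1/2}\|_F$.

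\item For square $A$, $\|A\|_1$ is the largest absolute row or column sum. Then $\|A\|\le\|A\|_1$ and $\|AW\|_{(\infty)}\le\|A\|_1\|W\|_{(\infty)}$. Assumption \ref{a:idio} gives $\|H\|_1,\|K\|_1\le c$.

\item A square matrix $O$ is \emph{nearly orthogonal} if $O'O\to_pI$. A sequence $G_t$ of matrices of fixed size is a \emph{normalized signal} if $\tn G\lesssim1$ and each entry equals $a'f_t$, for a random $a$ that does not vary with $t$.

\item A matrix $W$ with a fixed number of columns is \emph{admissible} if $\|W\|_{(\infty)}\lesssim1$ and $W=W^*B+\Delta$, where $W^*$ is deterministic of the same size, $\|W^*\|_{(\infty)}\le c$, $\|B\|\lesssim1$ and $\|\Delta\|\lesssim\eps$.

\item For given estimates, $\Gamma_1=\wh L_1'\wh H^{-1}\wh L_1$, $W_1=\wh H^{-1}\wh L_1\Gamma_1^{-1}$ and $J_1^{-1}=W_1'L_1$. The matrices $\Gamma_2,W_2,J_2$ are built from $\wh L_2$ and $\wh K$. Thus $W_i'\wh L_i=I$.
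\end{itemize}

The matrices $O_i=\wh L_i^{(0)\prime}L_i$ stay fixed along the iterations. We shall show that the algorithm preserves three properties, all at the crude rate $\eps$.
\begin{itemize}
\item[(L)] $O_i$ is nearly orthogonal, $\|(\wh L_iO_i-L_i)S_i^{1/2}\|\lesssim\eps$, and $\|(\wh L_iO_i-L_i)S_i^{1/2}\|_{(\infty)}=o_p(1)$.
\item[(V)] $\|\wh H\|+\|\wh H^{-1}\|\lesssim1$ and $p_1^{-1/2}\|\wh H-H_*\|_F\lesssim\eps$, for a deterministic diagonal $H_*$ with entries in $[1/c,c]$. The property for $\wh K$, with a matrix $K_*$, is analogous.
\item[(F)] $\tn{\wh F-O_1FO_2'}\lesssim\eps$.
\end{itemize}

Let $e$ be the vector of all the $e_{tij}$. For deterministic $a$ and $B$,
\begin{equation}\label{eq:quad}
\Var(a'e)\le c\|a\|^2,\qquad \Var(e'Be)\le c\|B\|_F^2 .
\end{equation}
Indeed, $\|\E[ee']\|\le c$, which gives the first bound and controls the covariance terms in the second. By $2|xy|\le x^2+y^2$, the cumulant term is at most $\sum_{a,b}B_{ab}^2\sum_{a',b'}|\mathrm{cum}(e_a,e_b,e_{a'},e_{b'})|$.

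\section{Asymptotic results}\label{app:pf}

\subsection{Proof of main results}

\begin{proof}[Proof of Proposition \ref{prop:load}]
As $n^*$ takes boundedly many values, it is enough to treat a fixed number of iterations. By Lemmas \ref{lem:init} and \ref{lem:var}, the starting values satisfy the hypotheses of Lemma \ref{lem:ks} with $F^-=\wt F$.

Suppose these hypotheses hold at iteration $n$. Lemma \ref{lem:ks} gives (F) for $\wh F^{(n)}$ and $\|m^{(n+1)}\|\lesssim\sqrt T$. Lemma \ref{lem:m} gives (L) for $\wh L_1^{(n+1)}$, and its transposed form then gives (L) for $\wh L_2^{(n+1)}$. Lemma \ref{lem:var} gives (V) for $\wh H^{(n+1)}$ and then for $\wh K^{(n+1)}$. Dropping the conditional covariance in \eqref{eq:om} gives \eqref{eq:dom} with $F^-=\wh F^{(n)}$. So the hypotheses hold at iteration $n+1$.

Now consider the final estimates. By Lemma \ref{lem:adm}(iv), $J_1$ is nearly orthogonal. The matrix $\mathcal Q=I-\wh L_1W_1'$ satisfies $\mathcal Q\wh L_1=0$ and $\mathcal QL_1=L_1-\wh L_1J_1^{-1}$. Applying $\mathcal Q$ to \eqref{eq:upd} for the last update gives $\mathcal QL_1O_1^{-1}(M^{1/2}-\Theta)=-\mathcal Q\Xi$. Hence
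\[
(\wh L_1J_1^{-1}-L_1)S_1^{1/2}=\mathcal Q\,\Xi\,(I-M^{-1/2}\Theta)^{-1}\big(M^{-1/2}O_1S_1^{1/2}\big).
\]
The last two factors are $O_p(1)$ by Lemma \ref{lem:m}. Since $\|\wh L_1\|_{(\infty)}\lesssim1$, we have $\|\mathcal Q\Xi\|_\circ\lesssim\|\Xi\|_\circ+\|\Xi\|_F$. The bounds \eqref{eq:xi} give \eqref{eq:main} and \eqref{eq:row}. The transposed argument covers $\wh C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fac}]
Apply Lemma \ref{lem:ks} to the final estimates. In \eqref{eq:ks}, the second term is $O_p(\gamma)$ by Lemma \ref{lem:adm}(iii), and $\tn D\lesssim1/N\le\gamma$. Under Assumption \ref{a:lev}, induction from $m^{(0)}=0$ with the last part of Lemma \ref{lem:ks} gives $\|m^{(n)}\|\lesssim1$ for every $n$. Therefore $\|D_t\|\lesssim1/N$ as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Assumptions \ref{a:com}--\ref{a:dep} and \ref{a:unif}(i) are immediate. Assumption \ref{a:unif}(ii) follows from Hoeffding's inequality, conditionally on the factors. Here $\Sigma=I\otimes H$, and $H_*=I$, $K_*=I$ at all iterations by \eqref{eq:star}. The algorithm is equivariant to sign changes, so we may suppose $O_1,O_2\to_p1$. The scalars $\Gamma_i$, $J_i$ and $M$ then tend to one.

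Put $P=I-L_1L_1'$ and $\Lambda=\av{f_tZ_t}$. Half of the entries of $\sqrt{p_1}HL_1$ equal $3/2$ and the others equal $1$, so $\|PHL_1\|=1/4$. Let $w=\wh K^{-1}\wh L_2$ be the weight in the last update. By \eqref{eq:upd} and \eqref{eq:ks},
\[
\mathcal D(R,\wh R)=(1+o_p(1))\,\|P\av{Z_tw\wh F_t}\|
\]
and
\begin{equation}\label{eq:ex}
\av{Z_tw\wh F_t}=(1+o_p(1))\Lambda w+\av{Z_twW_2'Z_t'}W_1+o_p(1/N).
\end{equation}
The remainder uses $\tn{Zw}\lesssim p_2^{-1/2}+\eps$ and $\tn D\lesssim1/N$.

(i) Here $\alpha_1+\eps/\sqrt T=o(1/N)$, and $\mathcal M(B)=\tr(B)H/N$ in the notation of Lemma \ref{lem:noise}. By Lemma \ref{lem:adm}(i)--(ii), the right side of \eqref{eq:ex} is $HL_1/N+o_p(1/N)$.

(ii) Here $\alpha_1+1/N=o(\alpha_2^2)$ and $\eps/\alpha_2\to1$. The middle term of \eqref{eq:ex} is $o_p(\alpha_2^2)$ by Lemma \ref{lem:noise}(iv). Conditioning on the factors and using \eqref{eq:quad},
\[
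\Lambda\Lambda'=\alpha_2^2\av{f_t^2}H+O_p\big(1/(T\sqrt{p_2})\big)=\alpha_2^2H+o_p(\alpha_2^2).
\]
Thus $\|\Lambda\|\lesssim\eps$, and also $\|\Lambda L_2\|\lesssim\alpha_1$. It suffices to prove that
\begin{equation}\label{eq:w}
w=aL_2+\Lambda'L_1+o_p(\eps)\quad\text{for a scalar }a=O_p(1),
\end{equation}
since then $\Lambda w=\alpha_2^2HL_1+o_p(\alpha_2^2)$.

Every $\wh L_2^{(n)}$ has the form \eqref{eq:w}. For $n=0$ this follows from the transposed forms of \eqref{eq:ups} and \eqref{eq:pe}, because $\bar L_1\bar L_1'L_1=L_1+o_p(1)$. For $n\ge1$ it follows from the transposed forms of \eqref{eq:upd} and \eqref{eq:ex}. There the weight is $L_1+o_p(1)$, and the middle term is $o_p(\eps)$ by Lemma \ref{lem:noise}(iv).

As $\|\wh L_2\|_{(\infty)}\lesssim1$, it remains to show that $p_2^{-1/2}\|\wh K-I\|_F=o_p(\eps)$. We show this and its analogue for $\wh H$ by induction along \eqref{eq:var}, starting from $\wh K^{(-1)}=I$. With $\mathsf S_t$ and $b_i$ as in the proof of Lemma \ref{lem:var}, the identity $e_{tij}^2=1$ gives
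\[
\wh H_{ii}=p_2^{-1}\tr(\wh K^{-1})-2p_1\big[\av{Z_t\wh K^{-1}\mathsf S_t'}\big]_{ii}+O_p(1)b_i ,
\]
uniformly in $i$. The first term is $1+o_p(\eps)$ by the induction hypothesis. The root mean square of the $b_i$ is at most $(\max_ib_i)^{1/2}(p_1^{-1}\sum_ib_i)^{1/2}=o_p(\eps)$.

By \eqref{eq:S}, the matrix in the middle term is a sum of three products $xy'$, with
\begin{align*}
x&=\av{Z_t\wh K^{-1}\wh L_2(\wh F_t-O_1f_tO_2)},& y&=\wh L_1;\\
x&=\Lambda\wh K^{-1}\wh L_2O_2,& y&=\wh L_1O_1-L_1;\\
x&=\Lambda\wh K^{-1}(\wh L_2O_2-L_2),& y&=L_1.
\end{align*}
The root mean square of $p_1x_iy_i$ is at most $\min(\|x\|\|y\|_{(\infty)},\|x\|_{(\infty)}\|y\|)$. In the first and third products, $\|x\|=o_p(\eps)$ and $\|y\|_{(\infty)}\lesssim1$. In the second, $\|x\|_{(\infty)}=o_p(1)$ by Lemma \ref{lem:adm}(i), and $\|y\|\lesssim\eps$. This proves the claim for $\wh H$. The transposed argument proves it for the next $\wh K$.
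\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cor}]
By passing to subsequences, we may treat the two cases separately. For sequences $A_t,A_t^\dagger$ of matrices with $p_2$ columns, put
\[
[A,A^\dagger]=\begin{cases}\av{A_tBA_t^{\dagger\prime}},\quad B=\wh B-\wh\kappa I/p_2,&\text{in Case I},\\[2pt] T^{-1}\sum_{t,s}\wh{\mathsf A}_{ts}A_tA_s^{\dagger\prime},&\text{in Case II}.\end{cases}
\]
Then $\wt M=[X,X]$. Let $G_t=S_1^{-1/2}F_t$, so that $\av{G_tG_t'}=I$. Let $\Lambda_{ss}=[GL_2',GL_2']$, $\Lambda_{zs}=[Z,GL_2']$, $\Lambda_{zz}=[Z,Z]$ and $L_S=L_1S_1^{1/2}$. We have
\begin{equation}\label{eq:Mt}
\wt M=L_S\Lambda_{ss}L_S'+L_S\Lambda_{zs}'+\Lambda_{zs}L_S'+\Lambda_{zz}.
\end{equation}
In Case I let $K_*$ be the matrix in (V) for $\wh K$. By \eqref{eq:star}, it is proportional to the diagonal of $K$ when $\varrho=0$. In Case II let $K_*=I$. Put
\[
\Lambda_{ss}^\circ=\av{G_tL_2'K_*^{-1}L_2G_t'},\qquad\Lambda_{zs}^\circ=\av{Z_tK_*^{-1}L_2G_t'}.
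\]
The eigenvalues of $\Lambda_{ss}^\circ$ lie in $[1/c,c]$, and $\|\Lambda_{zs}^\circ\|_\circ\lesssim\alpha_1$ by Lemma \ref{lem:noise}(ii). Since $p_1^{-1/2}(R^\circ-R)S_1^{1/2}=\Lambda_{zs}^\circ(\Lambda_{ss}^\circ)^{-1}$, the bound on $R^\circ$ follows. We show below that
\begin{equation}\label{eq:three}
\|\Lambda_{ss}-\Lambda_{ss}^\circ\|=o_p(1),\quad\|\Lambda_{zs}-\Lambda_{zs}^\circ\|_\circ=o_p(\alpha_1),\quad\|\Lambda_{zz}\wh L_1\|_\circ=o_p(\alpha_1)+O_p(\varrho/N).
\end{equation}

Granting this, let $Q=(L_S'\wh L_1)^{-1}$, so that $\|Q\|\lesssim\lambda_1^{-1/2}$. By \eqref{eq:Mt}, $\wt M\wh L_1$ equals an invertible right multiple of
\[
L_+=L_1+(\Lambda_{zs}+\Lambda_{zz}\wh L_1Q)(\Lambda_{ss}+\Lambda_{zs}'\wh L_1Q)^{-1}S_1^{-1/2}.
\]
Hence \eqref{eq:cor} gives $\wt R=\sqrt{p_1}L_+\wt J$, where $\wt J=(\wh L_1'L_+)^{-1}$ is nearly orthogonal. Substituting \eqref{eq:three} into $L_+$ proves the proposition.

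\emph{Case I.} Here $p_2\eps^2\to0$, that is, $\eps/\sqrt T=o(\alpha_1)$. We first bound $\wh\kappa$. Let $P_2$ project on the columns of $L_2$. Uniformly over projections $P$ of rank $p_1-k_1$, Lemma \ref{lem:noise} and \eqref{eq:quad} give
\[
\tr(P\av{X_tX_t'})\ge\tr(P\av{Z_t(I-P_2)Z_t'})\ge\tn Z^2-\tn{ZP_2}^2-k_1\|\av{Z_tZ_t'}\|\ge1/c-o_p(1).
\]
Taking the $P$ with $PL_1=0$ and using $\wh B=W_2\Gamma_2W_2'$, we get $0\le\wh\kappa\lesssim p_2\tn{ZW_2}^2\lesssim1+p_2\eps^2\lesssim1$. In particular $\|B\|_{\max}\lesssim1/p_2$.

By (L), (V) and Lemma \ref{lem:adm}(iv), $\wh BL_2=\wh K^{-1}\wh L_2J_2^{-1}=K_*^{-1}L_2+O_p(\eps)$. This gives the first claim in \eqref{eq:three}. Lemma \ref{lem:noise}(ii) gives $\|\Lambda_{zs}-\Lambda_{zs}^\circ\|_\circ\lesssim\eps/\sqrt T+\alpha_1/p_2$, which is the second.

For the third, split $\Sigma$ into $K\otimes H$ and the remainder. This yields
\[
\Lambda_{zz}=\beta H+\mathcal M_\varrho+\mathcal E(B),\qquad\beta=\tr(BK)/N,\qquad\|\mathcal M_\varrho\|_1\le\varrho\|B\|_{\max}/p_1\lesssim\varrho/N.
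\]
Moreover $\|\mathcal E(B)\|_\circ=o_p(\alpha_1)$ by Lemmas \ref{lem:noise}(iii) and \ref{lem:adm}(ii). Completing the square in \eqref{eq:Mt} gives $\wt M=M_+ +\beta H+\Delta$, where
\[
M_+=(L_S+\Lambda_{zs}\Lambda_{ss}^{-1})\Lambda_{ss}(L_S+\Lambda_{zs}\Lambda_{ss}^{-1})',\qquad\Delta=\mathcal M_\varrho+\mathcal E(B)-\Lambda_{zs}\Lambda_{ss}^{-1}\Lambda_{zs}'.
\]
The matrix $M_+$ is positive semidefinite of rank at most $k_1$, and $\|\Delta\|=o_p(\alpha_1)+O_p(\varrho/N)$.

By the definition of $\wh\kappa$, $\min_P\tr(P\wt M)=0$. For large $p_1$, every $P$ has $\tr(PH)\ge p_1-k_1\|H\|\ge p_1/2$. If $\beta\ge0$, the minimizing $P$ gives $0\ge\beta p_1/2-p_1\|\Delta\|$. If $\beta<0$, a $P$ with $PM_+=0$ gives $0\le\beta p_1/2+p_1\|\Delta\|$. In both cases $|\beta|\le2\|\Delta\|$. As $\|H\|_1\le c$ and $\|\wh L_1\|_{(\infty)}\lesssim1$, the third claim follows.

\emph{Case II.} Here $T\eps^2\to0$, that is, $\eps/\sqrt{p_2}=o(\alpha_1)$. Let $\mathsf A=P_F-\mathcal T(P_F)$ and $\tau=\|\mathcal T(P_F)\|_F$. By (F), the $T\times k$ matrix of estimated factors is within $O_p(\sqrt T\eps)$ of a matrix with the true column space. The smallest singular value of the latter is of order at least $\sqrt T$. Since $I-\mathcal T$ is an orthogonal projection,
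\[
\|\wh{\mathsf A}-\mathsf A\|_F\le\|\wh P_F-P_F\|_F\lesssim\eps,\qquad\|\mathsf A\|_F\le\sqrt k .
\]
Let $T\times T$ matrices act on sequences through the time index. As $P_FG=G$,
\[
\wh{\mathsf A}G-G=(\wh{\mathsf A}-\mathsf A)G-\mathcal T(P_F)G .
\]
Thus $\|\Lambda_{ss}-\Lambda_{ss}^\circ\|\lesssim\eps+\tau$. In $\Lambda_{zs}-\Lambda_{zs}^\circ=\av{Z_tL_2(\wh{\mathsf A}G-G)_t'}$, the first part is $\lesssim\tn{ZL_2}_\circ\,\eps\lesssim\eps/\sqrt{p_2}$. Given the factors, the second part is linear in $e$, and it is $\lesssim\tau\alpha_1$ by \eqref{eq:quad}. This proves the first two claims.

For each $(i,l)$, the array $(\E[Z_tZ_s']_{il})_{t,s}$ is Toeplitz, and hence orthogonal to $\wh{\mathsf A}$ for every realization of the data. With $Z_{ts}=Z_tZ_s'-\E[Z_tZ_s']$, it follows that
\[
\Lambda_{zz}=T^{-1}\sum_{t,s}\mathsf A_{ts}Z_{ts}+T^{-1}\sum_{t,s}(\wh{\mathsf A}-\mathsf A)_{ts}Z_{ts}.
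\]
Given the factors, each entry of the first sum has mean zero and variance at most $cp_2/(TN)^2$, by \eqref{eq:quad}. Its $\circ$-norm is therefore $\lesssim\alpha_1/\sqrt T$. Also $\E\|Z_{ts}\|_\circ^2\le c/p_2$, so by the Cauchy--Schwarz inequality the second sum is $\lesssim\eps/\sqrt{p_2}$. This proves the third claim.

Finally, we check $\tau=o_p(1)$ in the stationary case. Since $[P_F]_{ts}=f_t'S_f^{-1}f_s/T$,
\[
\tau^2\lesssim T^{-2}\sum_{h=0}^{T-1}(T-h)^{-1}\Big\|\sum_{t\le T-h}f_tf_{t+h}'\Big\|_F^2 .
\]
The factors have summable covariances and fourth cumulants, so \eqref{eq:quad} applies to them. The squared norm therefore has mean at most $(T-h)^2\|\E[f_tf_{t+h}']\|_F^2+c(T-h)$. Hence $\tau^2\lesssim1/T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Let $m=\lfloor p_1/2\rfloor\ge32$. For $\omega\in\{-1,1\}^m$ and $0\le\theta\le1/8$, let $R_\omega=\mathbf 1+\theta(\omega',-\omega',0)'$, where the zero is present only for odd $p_1$. These vectors have positive entries and a common squared norm of at most $2p_1$. If $\omega$ and $\omega'$ differ in at least $m/8$ places, then $\|R_\omega-R_{\omega'}\|^2\ge m\theta^2$, and so $\mathcal D(R_\omega,R_{\omega'})\ge\theta/4$.

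First take $\theta=\alpha_1/16$ and $\Sigma=I$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsy} provides at least $2^{m/8}$ sign vectors that differ pairwise in at least $m/8$ places. Even with the factors observed, the Kullback--Leibler divergences equal $Tp_2\|R_\omega-R_{\omega'}\|^2/2\le m/64$. By Fano's inequality, under one of these models $\mathcal D(R,\check R)\ge\alpha_1/128$ with probability at least
\[
1-\frac{m/64+\log2}{(m/8)\log2}\ge\frac12 .
\]

Next take $\theta=\varrho_0/(8N)$ and $D=R_\omega R_\omega'-R_{-\omega}R_{-\omega}'$ for some $\omega$. Then $\tr D=0$ and $\|D\|_{\max}\le4\theta$. The models $(R,\Sigma)=(R_\omega,I)$ and $(R_{-\omega},I+\mathbf{11}'\otimes D)$ give the same law for the data. In the second, $K=I$ and $H=I+D$, so $\Sigma-K\otimes H=(\mathbf{11}'-I)\otimes D$. Both $\varrho$ and $\|\Sigma-I\|_1$ are thus at most $4\theta N=\varrho_0/2$, and both models lie in $\mathcal P(\varrho_0)$. Under one of them, $\mathcal D(R,\check R)\ge\varrho_0/(64N)$ with probability at least $1/2$. Taking the larger of the two bounds completes the proof.
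\end{proof}

\subsection{Auxiliary lemmata}

All lemmas are under Assumptions \ref{a:com}--\ref{a:unif}, with $\min(p_1,p_2)\to\infty$.

\subsubsection{Preliminary results}

\begin{lemma}\label{lem:noise}
Let $G_t$ be a normalized signal. Let $W_i^*$ be deterministic with $p_i$ rows and $\|W_i^*\|_{(\infty)}\le c$, and let $\Delta$ be any random matrix with $p_2$ rows, all with fixed numbers of columns.
\begin{itemize}
\item[(i)] $\tn Z_{(\infty)}\lesssim1$. For every $t$, $\E\|Z_t\|_F^2\le c$, $\E\|Z_tW_2^*\|_\circ^2\le c/p_2$ and $\E\|W_1^{*\prime}Z_tW_2^*\|_F^2\le c/N$.
\item[(ii)] $\|\av{Z_tW_2^*G_t}\|_\circ\lesssim\alpha_1$ and $\|\av{Z_tW_2^*G_t}\|_{(\infty)}=o_p(1)$. The matrix $A=\av{Z_t\Delta G_t}$ satisfies
\[
\|A\|_{(\infty)}\lesssim\|\Delta\|,\qquad\|A\|_\circ\lesssim T^{-1/2}\|\Delta\|,\qquad\|A\|_F\lesssim(\alpha_2+T^{-1/2}p_2^{-1/4})\|\Delta\|.
\]
\item[(iii)] Write $\av{Z_tBZ_t'}=\mathcal M(B)+\mathcal E(B)$, where $[\mathcal M(B)]_{il}=N^{-1}\sum_{j,h}B_{jh}\E[e_{tij}e_{tlh}]$. Then $\|\mathcal M(B)\|_1\le c\|B\|_{\max}/p_1$. Moreover, $\|\mathcal E(B)\|_\circ\lesssim\|B\|_F/(p_2\sqrt T)$ for deterministic $B$, and $\|\mathcal E(B)\|_\circ\lesssim\|B\|_F/\sqrt T$ for any random $B$.
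\item[(iv)] $\|\av{Z_tZ_t'}\|\lesssim1/p_1+\alpha_1$. If $W=W_2^*B+\Delta$ with $\|B\|\lesssim1$, then
\[
\|\av{Z_tWW'Z_t'}\|\lesssim1/N+1/(p_2\sqrt T)+\|\Delta\|^2(1/p_1+\alpha_1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first bound is Assumption \ref{a:unif}(i), and the others follow from \eqref{eq:quad}.

(ii) If $a'f_t$ is an entry of $G_t$, then $\av{(a'f_t)Z_t}=(TN)^{-1/2}\sum_q[V_T'a]_q\zeta_q$, and $\|V_T'a\|\le\|S_f^{-1/2}V_T\|\,\|S_f^{1/2}a\|\lesssim1$. So it suffices to bound $\zeta_qW_2^*$ and $\zeta_q\Delta$, divided by $\sqrt{TN}$. Assumption \ref{a:dep} gives $\|\zeta_qW_2^*\|_\circ\lesssim\sqrt{p_1}$, $\|\zeta_q\|_\circ\lesssim\sqrt N$ and
\[
\|\zeta_q\|^2\le\|\E[\zeta_q\zeta_q']\|+\|\zeta_q\zeta_q'-\E[\zeta_q\zeta_q']\|_F\lesssim p_2+p_1\sqrt{p_2},
\]
with expectations as in that assumption. The two bounds in $\|\cdot\|_{(\infty)}$ follow from Assumption \ref{a:unif}(ii) and from (i).

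(iii) The bound on $\mathcal M$ follows from Assumption \ref{a:idio}(ii). For deterministic $B$, each entry of $\mathcal E(B)$ has mean zero and variance at most $c\|B\|_F^2/(TN^2)$. Hence $\E\|\mathcal E(B)\|_\circ^2\le c\|B\|_F^2/(Tp_2^2)$. For random $B$, expand $B$ in the $p_2^2$ standard basis matrices and apply the Cauchy--Schwarz inequality.

(iv) Apply (iii) to $I$ and to $W_2^*W_2^{*\prime}$, and use $WW'\preceq2\|B\|^2W_2^*W_2^{*\prime}+2\|\Delta\|^2I$.
\end{proof}

\begin{lemma}\label{lem:adm}
Let $G_t$ be a normalized signal. Let $W,\bar W$ be admissible with $p_2$ rows, and $V$ admissible with $p_1$ rows.
\begin{itemize}
\item[(i)] $A=\av{Z_tWG_t}$ satisfies $\|A\|_F\lesssim\alpha_1+\alpha_2^2$, $\|A\|_\circ\lesssim\alpha_1+\eps/\sqrt T$ and $\|A\|_{(\infty)}=o_p(1)$.
\item[(ii)] $\|\mathcal E(W\bar W')\|_\circ\lesssim1/(p_2\sqrt T)+\eps/\sqrt T$. The matrix $A=\av{Z_tW\bar W'Z_t'}V$ satisfies $\|A\|_F\lesssim\alpha_1+\alpha_2^2+1/N$ and $\|A\|_\circ\lesssim\alpha_1+\eps/\sqrt T+1/N$.
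\item[(iii)] $\tn{V'ZW}\lesssim\gamma$, and $\|V'Z_tW\|\lesssim\gamma$ for any given $t$.
\item[(iv)] If $\wh L_1$ satisfies (L) and $\wh H$ satisfies (V), then $\wh L_1$, $\wh H^{-1}\wh L_1$ and $W_1$ are admissible, $\|\Gamma_1\|+\|\Gamma_1^{-1}\|\lesssim1$, and $\|(J_1^{-1}-O_1)S_1^{1/2}\|\lesssim\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $W=W^*B+\Delta$, absorb $B$ into $G_t$, and use Lemma \ref{lem:noise}(ii). In the Frobenius norm, the contribution of $\Delta$ is at most of order
\[
\eps\min\big(T^{-1/2},\alpha_2+T^{-1/2}p_2^{-1/4}\big)\le\frac{\alpha_1+N^{-1/2}}{\sqrt T}+2\alpha_2^2+\frac1{T\sqrt{p_2}}\le3\alpha_1+2\alpha_2^2 .
\]

(ii) Up to a remainder of Frobenius norm $O_p(\eps)$, the matrix $W\bar W'$ is a combination, with $O_p(1)$ coefficients, of a fixed number of deterministic matrices of bounded Frobenius norm. Also $\|W\bar W'\|_{\max}\lesssim1/p_2$. Lemma \ref{lem:noise}(iii) gives both bounds in $\|\cdot\|_\circ$. For the remaining bound, use
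\[
\|\av{Z_tW\bar W'Z_t'}\|^2\le\|\av{Z_tWW'Z_t'}\|\,\|\av{Z_t\bar W\bar W'Z_t'}\|
\]
and Lemma \ref{lem:noise}(iv).

(iii) Expanding $V$ and $W$, Lemma \ref{lem:noise}(i) and its transposed form give the order $N^{-1/2}+\eps(p_1^{-1/2}+p_2^{-1/2})+\eps^2\le c\gamma$.

(iv) By (L), $\wh L_1=L_1O_1^{-1}+O_p(\eps)$ and $\|\wh L_1\|_{(\infty)}\lesssim1$. By (V),
\[
\|(\wh H^{-1}-H_*^{-1})L_1\|_F\le p_1^{-1/2}\|\wh H^{-1}-H_*^{-1}\|_F\|L_1\|_{(\infty)}\lesssim\eps .
\]
Together with $\wh L_1'\wh L_1\to_pI$, this gives admissibility and the bounds on $\Gamma_1$. Finally, $J_1^{-1}-O_1=-W_1'(\wh L_1O_1-L_1)$.
\end{proof}

\subsubsection{Results on pre-estimators}

\begin{lemma}\label{lem:init}
$\wh L_1^{(0)}$ and $\wh L_2^{(0)}$ satisfy (L), and $\wt F$ satisfies (F).
\end{lemma}

\begin{proof}
Let $B$ have orthonormal columns and satisfy $L_2'BB'L_2\to_pI$. Let $\wh L$ hold the $k_1$ leading orthonormal eigenvectors of $\av{X_tBB'X_t'}$. Write
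\[
\mathcal X=T^{-1/2}[X_1B,\dots,X_TB]=L_1\mathcal G+\mathcal Z,
\]
where $\mathcal G$ and $\mathcal Z$ are built in the same way from $F_tL_2'$ and $Z_t$. Put $S=\mathcal G\mathcal G'$, so that $S_1^{-1/2}SS_1^{-1/2}\to_pI$. Put $Q=\mathcal G'S^{-1/2}$ and $\mathcal Y=\mathcal XQ=L_1S^{1/2}+\mathcal ZQ$. Then
\[
\mathcal X\mathcal X'=\mathcal Y\mathcal Y'+\mathcal Z(I-QQ')\mathcal Z'.
\]
By Lemma \ref{lem:noise}(iv), $\|\mathcal Z\|=o_p(1)$. Therefore
\[
\sigma_{\min}(\mathcal Y'\wh L)^2\ge\lambda_{\min}(\wh L'\mathcal X\mathcal X'\wh L)-\|\mathcal Z\|^2\ge\sigma_{\min}(\mathcal Y)^2-\|\mathcal Z\|^2
\]
is bounded away from zero in probability. The columns of $\mathcal X\mathcal X'\wh L(\mathcal Y'\wh L)^{-1}=L_1S^{1/2}+\Upsilon$ lie in the span of $\wh L$, where
\begin{equation}\label{eq:ups}
\Upsilon=\av{Z_tBB'L_2F_t'}S^{-1/2}+\mathcal Z(I-QQ')\mathcal Z'\wh L(\mathcal Y'\wh L)^{-1}.
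\end{equation}
Hence
\begin{equation}\label{eq:sin}
(\wh L\wh L'L_1-L_1)S^{1/2}=(I-\wh L\wh L')\Upsilon .
\end{equation}
Since $\|\Upsilon\|=o_p(1)$, the matrix $\wh L'L_1$ is nearly orthogonal.

For $B=I$, Lemma \ref{lem:noise}(ii) and (iv) give $\|\Upsilon\|\lesssim\alpha_1+1/p_1$. In transposed form, this says that $\bar L_2=L_2B_0+\Delta$, with $B_0$ nearly orthogonal and $\|\Delta\|\lesssim\alpha_2+1/p_2$.

We may therefore take $B=\bar L_2$, for which $\wh L=\wh L_1^{(0)}$. Lemma \ref{lem:noise}(iv) and the span property give
\begin{equation}\label{eq:pe}
\|\mathcal Z\|^2=o_p(\eps),\qquad\wh L=L_+(\wh L'L_+)^{-1},\quad L_+=L_1+\Upsilon S^{-1/2}.
\end{equation}
By Lemma \ref{lem:noise}(ii), the first term of \eqref{eq:ups} has norm $\lesssim\alpha_1+T^{-1/2}\|\Delta\|\lesssim\eps$, and it is $o_p(1)$ in $\|\cdot\|_{(\infty)}$. The second term has norm $o_p(\eps)$, and in $\|\cdot\|_{(\infty)}$ it is $\lesssim\tn Z_{(\infty)}\|\mathcal Z\|=o_p(1)$. By \eqref{eq:pe}, $\|\wh L\|_{(\infty)}\lesssim1$, so \eqref{eq:sin} gives (L). The case of $\wh L_2^{(0)}$ is the transposed one. Finally, $\wt F_t-O_1F_tO_2'=\wh L_1^{(0)\prime}Z_t\wh L_2^{(0)}$, and Lemma \ref{lem:adm}(iii) gives (F).
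\end{proof}

\subsubsection{Results on EM estimators}

\begin{lemma}\label{lem:var}
Let $\wh v_{ij}$ be computed from loadings satisfying (L), factor means satisfying (F), and factor covariances with $\max_t\|\Pi_t\|\lesssim1/N$. If $\wh K$ satisfies (V), so does the matrix $\wh H$ given by \eqref{eq:var}, with
\begin{equation}\label{eq:star}
[H_*]_{ii}=p_2^{-1}\sum_j\E[e_{tij}^2]/[K_*]_{jj}.
\end{equation}
\end{lemma}

\begin{proof}
The error $\mathsf S_t=\wh L_1\wh F_t\wh L_2'-L_1F_tL_2'$ equals
\begin{equation}\label{eq:S}
\wh L_1(\wh F_t-O_1F_tO_2')\wh L_2'+(\wh L_1O_1-L_1)F_t(\wh L_2O_2)'+L_1F_t(\wh L_2O_2-L_2)'.
\end{equation}
By (L) and (F), $\tn{\mathsf S}\lesssim\eps$ and $\tn{\mathsf S}_{(\infty)}=o_p(1)$. We have $\wh v_{ij}=\av{(e_{tij}-\sqrt N\,\mathsf S_{tij})^2+\pi_{tij}}$, where $\pi_{tij}=(\wh c_j\otimes\wh r_i)'\Pi_t(\wh c_j\otimes\wh r_i)\lesssim1/N$ uniformly. Thus $b_i=p_2^{-1}\sum_j\av{N\mathsf S_{tij}^2+\pi_{tij}}$ satisfies $\max_ib_i=o_p(1)$ and $p_1^{-1}\sum_ib_i\lesssim\eps^2$.

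Let $v_{ij}=\av{e_{tij}^2}$ and $h_i=p_2^{-1}\sum_jv_{ij}/\wh K_{jj}$. By the triangle inequality,
\[
|\wh H_{ii}^{1/2}-h_i^{1/2}|\le\|\wh K^{-1}\|^{1/2}b_i^{1/2}.
\]
By Assumption \ref{a:unif}(i), $h_i$ and $1/h_i$ are uniformly $O_p(1)$. The same therefore holds for $\wh H_{ii}$, and the root mean square of $\wh H_{ii}-h_i$ is $O_p(\eps)$. Next,
\[
h_i-[H_*]_{ii}=p_2^{-1}\sum_jv_{ij}\big(\wh K_{jj}^{-1}-[K_*]_{jj}^{-1}\big)+p_2^{-1}\sum_j(v_{ij}-\E v_{ij})/[K_*]_{jj}.
\]
Since $\E[v_{ij}^2]\le c$, the Cauchy--Schwarz inequality and (V) show that the first term has root mean square $O_p(\eps)$. By \eqref{eq:quad}, the second has root mean square $O_p(\alpha_1)$.
\end{proof}

The next lemma is the reason why the true dynamics of the factors play no role. It uses only the fact that $\wh\Omega$ dominates the covariance of the fitted residuals.

\begin{lemma}\label{lem:ks}
Let the smoother be run with loadings satisfying (L), variances satisfying (V), $\|m\|\lesssim\sqrt T$, and
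\begin{equation}\label{eq:dom}
\wh\Omega\succeq T^{-1}\sum_{t\ge2}(f_t^--\wh\Phi f_{t-1}^-)(f_t^--\wh\Phi f_{t-1}^-)'
\end{equation}
for some sequence $F^-$ satisfying (F). Then its output satisfies (F) and
\begin{equation}\label{eq:ks}
\wh F_t=J_1^{-1}F_tJ_2^{-1\prime}+W_1'Z_tW_2+D_t,\qquad\tn D+\max_{1\le t\le T}\|\Pi_t\|\lesssim1/N,\qquad\|\wh f_0\|\lesssim\sqrt T .
\end{equation}
If Assumption \ref{a:lev} holds and $\|m\|\lesssim1$, then $\|D_t\|\lesssim1/N$ for any given $t$, and $\|\wh f_0\|\lesssim1$.
\end{lemma}

\begin{proof}
Let $S_x^-$ be the analogue of $S_x$ for $f^-$. By (F) and Assumption \ref{a:com}(ii), its inverse is $O_p(1)$. So \eqref{eq:dom} makes $\wh\Omega$ positive definite. Put $\Psi=[\Psi_1,\Psi_2]=\wh\Omega^{-1/2}[I,-\wh\Phi]$ and, for a sequence $h$, $\rho_t(h)=\Psi_1h_t+\Psi_2h_{t-1}$. Then \eqref{eq:dom} reads $\Psi S_x^-\Psi'\preceq I$. Consequently,
\[
\|\Psi\|\lesssim1,\qquad T^{-1}\sum_{t\ge2}\|\rho_t(f^-)\|^2\le k .
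\]
It follows that $T^{-1}\sum_{t\ge2}\|\rho_t(h)\|^2\lesssim1$ for every sequence $h$ satisfying (F).

Let $J=J_2\otimes J_1$ and $\Gamma=\Gamma_2\otimes\Gamma_1$. Put $g_0=m$ and, for $t\ge1$,
\[
g_t=\vect(W_1'X_tW_2)=J^{-1}f_t+\vect(W_1'Z_tW_2).
\]
By Lemma \ref{lem:adm}(iii)--(iv), both $J^{-1}f$ and $g$ satisfy (F). Since $\|g_1\|\lesssim1$ and $\|g_0\|\lesssim\sqrt T$, we get $\sum_{t=1}^T\|\rho_t(g)\|^2\lesssim T$.

In the Gaussian working model, the conditional mean is the conditional mode. So $d=\wh f-g$ minimizes
\[
\|d_0\|^2+N\sum_{t=1}^Td_t'\Gamma d_t+\sum_{t=1}^T\|\rho_t(g+d)\|^2 .
\]
The conditional precision matrix is half the Hessian of this function. It dominates $\mathrm{diag}(I,N\Gamma,\dots,N\Gamma)$, so $\Pi_t\preceq(N\Gamma)^{-1}$. Comparison with $d=0$ gives $\|d_0\|^2+\sum_t\|\rho_t(\wh f)\|^2\lesssim T$. With $\rho_{T+1}=0$, the first-order conditions are
\begin{equation}\label{eq:foc}
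N\Gamma d_t=-\Psi_1'\rho_t(\wh f)-\Psi_2'\rho_{t+1}(\wh f)\quad(t\ge1),\qquad(I+\Psi_2'\Psi_2)d_0=-\Psi_2'(\rho_1(g)+\Psi_1d_1).
\end{equation}
As $d_t=\vect(D_t)$, this gives \eqref{eq:ks} and (F).

For the last statement, note that $\|\Psi(I_2\otimes J^{-1})S_x^{1/2}\|_F^2=T^{-1}\sum_{s\ge2}\|\rho_s(J^{-1}f)\|^2\lesssim1$. By Assumption \ref{a:lev}, uniformly in $s\ge2$,
\[
\|\rho_s(g)\|\le O_p(1)\big(\|\bar V_T^{-1}x_s\|+\|Z_s\|_F+\|Z_{s-1}\|_F\big).
\]
The bracket has bounded mean, and $\|\rho_1(g)\|\lesssim1$. Hence $\sum_{s\ge1}2^{-|s-t|}\|\rho_s(g)\|\lesssim1$. By \eqref{eq:foc}, $\|d_0\|\lesssim\|\rho_1(g)\|+\|d_1\|$ and, uniformly in $s\ge1$, with $d_{T+1}=0$,
\[
\|d_s\|\le O_p(1/N)\big(\|\rho_s(g)\|+\|\rho_{s+1}(g)\|+\|d_{s-1}\|+\|d_s\|+\|d_{s+1}\|\big).
\]
Multiply by $2^{-|s-t|}$, sum over $s\ge1$, and move the terms in $d$ to the left. This yields $\sum_{s\ge1}2^{-|s-t|}\|d_s\|\lesssim1/N$, which bounds $D_t$. The case $t=1$ then gives $\|d_0\|\lesssim1$.
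\end{proof}

\begin{lemma}\label{lem:m}
Let $\wh F_t,\Pi_t$ be the output in Lemma \ref{lem:ks}. Let $\wh L_2$ satisfy (L) and $\wh K$ satisfy (V); they need not be the values used in the smoother. The row update is $\wh L_1^+=\av{X_t\wh K^{-1}\wh L_2\wh F_t'}M^{-1}$, where $M$ is the conditional mean of $\av{F_t\Gamma_2F_t'}$. It satisfies (L) and
\begin{equation}\label{eq:upd}
\wh L_1^+=L_1O_1^{-1}(I-\Theta M^{-1/2})+\Xi M^{-1/2},\qquad\Xi=\av{Z_t\wh K^{-1}\wh L_2\wh F_t'}M^{-1/2}.
\end{equation}
Here $\|\Theta\|\lesssim\eps$, $\|M^{-1/2}O_1S_1^{1/2}\|\lesssim1$, $\|M^{-1/2}\|\lesssim\lambda_1^{-1/2}$, and
\begin{equation}\label{eq:xi}
\|\Xi\|_F\lesssim\alpha_1+\alpha_2^2+\frac1{N\sqrt{\lambda_1}},\qquad\|\Xi\|_\circ\lesssim\alpha_1+\frac\eps{\sqrt T}+\frac1{N\sqrt{\lambda_1}}.
\end{equation}
\end{lemma}

\begin{proof}
We have $M=\av{\wh F_t\Gamma_2\wh F_t'}+\bar\Pi$, with $\bar\Pi\succeq0$ and $\|\bar\Pi\|\lesssim1/N$. Hence $\tn{M^{-1/2}\wh F}\lesssim1$. By (F) and $\lambda_1^{-1}\lesssim1$, uniformly in the vector $a$,
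\[
\tn{a'\wh F}\ge\sigma_{\min}(O_2)\|S_1^{1/2}O_1'a\|-O_p(\eps)\|a\|\ge(1-o_p(1))\|S_1^{1/2}O_1'a\| .
\]
Since $a'Ma\ge\tn{a'\wh F}^2/\|\Gamma_2^{-1}\|$, the two bounds on $M$ follow.

Let $\Delta_t=\wh F_t-O_1F_tL_2'W_2$. By (F) and Lemma \ref{lem:adm}(iv), $\tn\Delta\lesssim\eps$. Substitute
\[
X_t\wh K^{-1}\wh L_2=L_1O_1^{-1}(\wh F_t-\Delta_t)\Gamma_2+Z_t\wh K^{-1}\wh L_2
\]
in the update. This gives \eqref{eq:upd} with $\Theta=(\av{\Delta_t\Gamma_2\wh F_t'}+\bar\Pi)M^{-1/2}$, and $\|\Theta\|\lesssim\eps$ by the Cauchy--Schwarz inequality.

Let $W=\wh K^{-1}\wh L_2$, and mark the matrices in \eqref{eq:ks} by a superscript $s$. Then
\[
\Xi=\av{Z_tWG_t}+\av{Z_tWW_2^{s\prime}Z_t'}W_1^sM^{-1/2}+\av{Z_tWD_t'}M^{-1/2},
\]
where $G_t=(J_2^s)^{-1}F_t'(J_1^s)^{-1\prime}M^{-1/2}$. This is a normalized signal, because $\tn{G-\wh F'M^{-1/2}}\lesssim\eps$. Lemma \ref{lem:adm}(i)--(ii) bounds the first two terms. The third is $\lesssim\tn Z_{(\infty)}\tn D\,\lambda_1^{-1/2}$. This proves \eqref{eq:xi}.

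In $\|\cdot\|_{(\infty)}$, the first term is $o_p(1)$, and the other two together are $\lesssim\tn Z_{(\infty)}\eps$. So $\|\Xi\|_{(\infty)}=o_p(1)$, while $\|\Xi\|\lesssim\eps$ by \eqref{eq:xi}. Finally, \eqref{eq:upd} gives
\[
(\wh L_1^+O_1-L_1)S_1^{1/2}=(\Xi-L_1O_1^{-1}\Theta)\,M^{-1/2}O_1S_1^{1/2},
\]
which proves (L).
\end{proof}

\end{document}
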